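# The Degree a Rational Sparse Autoencoder Needs to Recover Binary Features in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

The Rational Sparse Autoencoder (RSAE) of Yin et al. (2026) has a trainable rational activation, and its proved advantage over JumpReLU and TopK allows any finite degree. We ask how large this advantage can become and what degree it costs. Our inputs are noiseless sums of at most $k$ out of $M$ feature vectors in $\mathbb R^d$. The encoder has one latent per feature and is judged on its worst input.

With unrestricted degree, an RSAE has zero error whenever these sums are distinct. We prove that, for every dictionary and all encoder weights, identifying the features of every input requires a degree $p$ with
$$\log(p+1)=\Omega\big(\min\{M/d,\ k/\sqrt d\}\big).$$
For $d\le M\le k\sqrt d$ a suitable dictionary attains this bound, so the optimal degree is exponential in the expansion factor $M/d$. For $M\ge k^2$ the bound gives $d=\Omega(k^2/\log^2(p+1))$, which extends the quadratic barrier of Garg, Kleinberg and Peng (2026) from monotone to oscillating activations. For a Gaussian dictionary with $2\le d\le c\min\{M,k^2\}$, we show that with high probability the logarithm of the optimal degree is $\min\{M/d,k\}$, up to a factor $O(\log M)$.

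## 1 Introduction

A sparse autoencoder (SAE) is meant to undo superposition: given a sum of a few feature vectors, it should report which features are present (Elhage et al., 2022; Bricken et al., 2023). Its encoder is an affine map followed by an activation such as ReLU, JumpReLU (Rajamanoharan et al., 2024) or TopK (Gao et al., 2025). Yin et al. (2026) make the activation a trainable rational function. Under stability and calibration assumptions, they prove that this lowers the reconstruction risk of a JumpReLU teacher, and of a TopK teacher with large $k$, by $\Omega(k)$. The decoder, width and expected sparsity are preserved. The rational function comes from a density argument, and no bound on its degree is given.

We study how far such a guarantee can be pushed in the standard model of binary features in superposition. If degree is free, it can be pushed to zero error. A polynomial of high degree can act as a lookup table, and it can ignore interference much larger than the signal. The real question is therefore the degree.

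Known lower bounds do not answer it. They show that a monotone activation needs small interference between features, and that small interference needs high dimension. An oscillating activation does not need small interference. We give an argument that makes no assumption on the size of the interference and loses only powers of the *logarithm* of the number of oscillations.

**Contributions.** All results concern worst-case binary inputs and elementwise encoders with one latent per feature.

- We prove a lower bound for every dictionary. Put $\ell=\log(p+1)$. If $C\ell\sqrt d\le k\le d$ and $M\ge Cd\ell$, an RSAE of degree $p$ misreads $\Omega(k^2/(d\ell^2))$ features of some input (Theorem 1).
- For the best dictionary, error-free recovery needs degree $\exp(\Theta(M/d))$ when $d\le M\le k\sqrt d$. When $d\le k^2\le M\le k^{O(1)}$, quasi-polynomial degree suffices exactly when $d\ge k^2/\operatorname{polylog}k$ (Theorem 2).
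- For Gaussian dictionaries with $2\le d\le c\min\{M,k^2\}$, we determine the logarithm of the optimal degree up to a factor $O(\log M)$ (Theorem 3).
- In the range of Theorem 1, we bound the possible gain over JumpReLU in worst-case reconstruction error, for a fixed well-conditioned decoder and codes with at most $2k$ active latents (Corollary 4).

## 2 Preliminaries and Related Work

Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between statements. Throughout, $M\ge2$ and $1\le k\le M$.

**Binary features in superposition.** A dictionary is a matrix $D=[v_1,\dots,v_M]\in\mathbb R^{d\times M}$. Its inputs are
$$x_S=\sum_{i\in S}v_i=D\mathbf 1_S,\qquad S\subseteq[M],\quad |S|\le k .$$
An *elementwise encoder* computes $z_j(x)=\phi_j(w_j\cdot x+b_j)$ for $j\in[M]$. It reports feature $j$ when $z_j(x)>\theta_j$, for a cutoff $\theta_j\ge0$. Taking $\theta_j=0$ reads the support of a nonnegative code, and taking $\theta_j=1/2$ rounds it. Write
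$$h_j(u)=\mathbf 1\{\phi_j(u+b_j)>\theta_j\}.$$
Feature $j$ is *misread* on $S$ if $h_j(w_j\cdot x_S)\ne\mathbf 1\{j\in S\}$. The encoder *recovers* $(D,k)$ if, for some cutoffs, no feature is misread on any input.

A function $h:\mathbb R\to\{0,1\}$ has *at most $s$ breakpoints* if there is a set $\Gamma$ of at most $s$ points such that $h$ is constant on every interval that avoids $\Gamma$. Monotone activations, including ReLU and JumpReLU, give $s=1$.

**Rational activations.** An RSAE uses one shared activation
$$\phi(u)=C_{\rm out}\left[\frac{P(u/C_{\rm in})}{Q(u/C_{\rm in})}\right]_+,\qquad C_{\rm in},C_{\rm out}>0 .$$
Here $P$ is a polynomial. The denominator is either a positive polynomial or the safe form $Q(u)=1+\sum_i|\beta_i||u|^i$ (Molina et al., 2020). The RSAE has *degree* $p\ge1$ if both $P$ and $Q$ have degree at most $p$.

The condition $\phi>\theta$ is equivalent to $C_{\rm out}P-\theta Q>0$. On each half-line this is a polynomial inequality of degree at most $p$. We may therefore take
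$$s=2p+1,\qquad\text{so that}\qquad \log(s+1)\le2\log(p+1).\tag{1}$$
Rational networks have known approximation advantages (Boullé et al., 2020; Tang and Townsend, 2026). Our lower bounds use only (1).

**Limits of one-layer readout.** General decoders recover sparse vectors from $d=O(k\log(eM/k))$ coordinates (Foucart and Rauhut, 2013). O'Neill et al. (2025) show that one-layer encoders have a nonzero amortization gap.

The closest earlier result is due to Garg, Kleinberg and Peng (2026). For $k$ small relative to $M$, they prove that linear probes need $d=\Omega(k^2\log(M/k)/\log k)$ and that $O(k^2\log M)$ suffices. They extend the lower bound to binary features and *monotone* activations. Their proof combines Alon's rank bound for near-identity matrices with Turán's theorem. For monotone activations, our bound has the same order as theirs when $k^2\le M\le k^{O(1)}$, and theirs is stronger for superpolynomial $M$. Ours also applies to non-monotone activations, and for $M\ge k^2$ it remains $k^{2-o(1)}$ up to degree $\exp(k^{o(1)})$.

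Ivanitskiy et al. (2026) analyze tied ReLU recovery in the same binary model. They show that random supports are much easier than worst-case supports. Li et al. (2026) bound the dimension of threshold readouts by counting cells of hyperplane arrangements, and note that an unrestricted readout makes dimension bounds vacuous. Our results measure how complex an elementwise readout must be for this to happen.

**Borrowed tools.** Finding two vectors with the same rounded row sums is the pigeonhole step of partial colouring (Spencer, 1985). We move such vectors close together using concentration on the cube (McDiarmid, 1989; Talagrand, 1995). The constructions use the classical devices of bit extraction, Kronecker substitution, and the second-moment method of metric Diophantine approximation. The Gaussian lower bound uses the subset-sum theorem of Lueker (1998), which Pensia et al. (2020) applied to network pruning.

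## 3 The Degree Needed for Recovery

The first result allows a different activation for every latent. It imposes no condition on the dictionary, the weights, the margins or the numerical precision.

**Theorem 1 (Misread features).** *Let $s\ge1$ and $\ell=\log(s+1)$. Suppose that $M\ge Cd\ell$ and $C\ell\sqrt d\le k\le d$. For every dictionary and every elementwise encoder with at most $s$ breakpoints per latent, some input has at least*
$$\frac{c\,k^2}{d\,\ell^2}$$
*misread features.*

Let $p^*(D,k)$ be the least degree of an RSAE that recovers $(D,k)$. Let $p^*(d,M,k)$ be its minimum over $D\in\mathbb R^{d\times M}$.

**Theorem 2 (Optimal degree).** *If $d\le\min\{M,k^2\}$, then*
$$c\min\Big\{\frac Md,\ \frac k{\sqrt d}\Big\}\ \le\ \log\big(p^*(d,M,k)+1\big)\ \le\ C\min\Big\{\frac Md,\ \frac{k^2\log^2M}{d},\ k\log M\Big\}.$$
*The upper bound is attained with $z(x_S)=\mathbf 1_S$ on every input. In particular,*
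$$\log\big(p^*(d,M,k)+1\big)=\Theta(M/d)\qquad\text{for } d\le M\le k\sqrt d .$$

In the last range, no dictionary and encoder improve by more than a constant factor on storing $\log_2p$ features as the binary digits of each coordinate.

For $M\ge k^2$, recovery at degree $p$ requires $d\ge ck^2/\log^2(p+1)$. If also $M\le k^{O(1)}$ and $d\le k^2$, the two bounds show that $p^*$ is quasi-polynomial in $k$ if and only if $k^2/d$ is polylogarithmic in $k$.

The $k^2/d$ upper bound uses a dictionary with arithmetic structure. Random dictionaries behave differently.

**Theorem 3 (Gaussian dictionaries).** *Let $D$ have independent $N(0,1/d)$ entries, where $d\ge2$, $M\ge Cd$ and $k\ge C\sqrt d$. With probability at least $1-1/M$,*
$$c\min\{M/d,\ k\}\ \le\ \log\big(p^*(D,k)+1\big)\ \le\ C\min\{M/d,\ k\}\log M .$$
*The upper bound is attained by a code with support exactly $S$ whose nonzero entries are within $1/M$ of $1$.*

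For $d\ge Ck^2\log M$, a Gaussian dictionary is incoherent with high probability, and ReLU recovers it. So if $M\ge k^3$, the required degree rises from $1$ to $e^{\Omega(k)}$ as $d$ falls by a factor $O(\log M)$.

Recovery is closely tied to the comparison of Yin et al., which fixes the decoder and the expected sparsity. Suppose that any $2k$ columns of $D$ are independent. Then every solution of $Dz=x_S$ other than $\mathbf 1_S$ has more than $k$ nonzero entries. Under any distribution that gives every input positive probability, zero risk with $\mathbb E\|z\|_0\le\mathbb E|S|$ therefore forces $z=\mathbf 1_S$. Construction 1 below attains this at finite degree, and Theorems 2 and 3 bound the necessary degree from below.

At smaller degrees we can bound the gain itself. Define
$$\mathcal R_{\max}(z)=\max_{|S|\le k}\|x_S-Dz(x_S)\|_2^2 .$$
Call $D$ a *$(3k,\delta)$ restricted isometry* if $\big|\|Du\|_2^2-\|u\|_2^2\big|\le\delta\|u\|_2^2$ whenever $\|u\|_0\le3k$.

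**Corollary 4 (Largest possible gain over JumpReLU).** *Let $\ell=\log(p+1)$, $M\ge Cd\ell$ and $C\ell\sqrt d\le k\le d$. Let $D$ be a $(3k,\delta)$ restricted isometry with $\delta\le1/2$.*

1. *Every RSAE of degree $p$ with at most $2k$ active latents on each input has $\mathcal R_{\max}\ge ck^2/(d\ell^2)$.*
2. *The JumpReLU encoder with $w_j=v_j$, zero bias and threshold $1/2$ has at most $2k$ active latents on each input, and $\mathcal R_{\max}\le6\delta^2k$.*

If $d\ge Ck\log(eM/k)$, a Gaussian dictionary has $\delta^2=O(k\log(eM/k)/d)$ with probability at least $1-1/M$ (Foucart and Rauhut, 2013, Theorem 9.2). In the setting of the corollary, training both the activation and the encoder then gains at most a factor $O(\log^2(p+1)\log(eM/k))$ over an untrained JumpReLU encoder.

**Idea of the lower bound.** Restrict attention to $n\approx d\ell$ features, and round each pre-activation to one of $O(s^2)$ quantile cells. In $d$ dimensions, the rounded vector carries too little information to identify a random *dense* set of these features. Concentration of measure turns two dense sets that collide on $m$ latents into two sets of size $O(\sqrt{nm\ell})$ that still collide.

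An oscillating activation could separate the two nearby values. We therefore use a second pool of features to shift both values away from the breakpoints. A random split into the two pools ensures that, for many latents, the shifts are spread out at the scale of the collision.

The upper bounds of Theorem 2 are proved in Section 4. All other proofs are in Appendix A.

## 4 Explicit Constructions

Each construction makes $\mathbf 1\{j\in S\}$ a function of the pre-activation, with the same function for all $j$. If the pre-activations take at most $N$ values in total, Lagrange interpolation gives a polynomial $P$ of degree less than $N$ that agrees with this function. With $Q=1$ and unit scales, the resulting RSAE outputs $\mathbf 1_S$ exactly.

**Construction 1: a lookup table.** Suppose the inputs $x_S$ are distinct, as they are for a generic dictionary in any dimension. Choose $w$ so that the numbers $w\cdot x_S$ are distinct. Put $w_j=w$ and $b_j=j\Delta$, where $\Delta$ exceeds the diameter of this set of numbers. The pre-activation then determines $(j,S)$. There are at most $M(M+1)^k$ such pairs, so $\log(p+1)\le Ck\log M$.

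**Construction 2: bit packing.** Let $d\le M$ and $t=\lceil M/d\rceil$. Index the features by distinct pairs $(a,i)$ with $a\in[d]$ and $0\le i<t$. Use zero biases, and put
$$v_{(a,i)}=2^ie_a,\qquad w_{(a,i)}=2^{-i}e_a .$$
The $a$-th coordinate of $x_S$ is an integer in $[0,2^t)$ whose binary digits record the features $(a,i)$. So a feature with pre-activation $u$ is present exactly when $\lfloor u\rfloor$ is odd. There are at most $t2^t\le4^t$ values, and $\log(p+1)\le3M/d$.

**Construction 3: packing an incoherent dictionary.** Let $d\le k^2$, $t=\lceil64k^2\log M/d\rceil$ and $n=dt$. By Hoeffding's inequality, two random sign vectors in $\{\pm1\}^n$ have inner product larger than $n/(4k)$ in absolute value with probability at most $2e^{-n/(32k^2)}\le2/M^2$. A union bound gives $\sigma_1,\dots,\sigma_M\in\{\pm1\}^n$ with
$$|\sigma_i\cdot\sigma_j|\le n/(4k)\qquad(i\ne j).$$
Index the coordinates by $(a,u)$ with $a\in[d]$ and $0\le u<t$. Set $R=2kn+1$, use zero biases, and put
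$$(v_i)_a=\sum_u\sigma_i(a,u)R^{u},\qquad (w_j)_a=\sum_u\sigma_j(a,u)R^{t-1-u}.$$
Expanding the product gives $w_j\cdot x_S=\sum_{u=0}^{2t-2}\gamma_uR^u$, where the $\gamma_u$ are integers with $|\gamma_u|\le kn$ and
$$\gamma_{t-1}=\sum_{i\in S}\sigma_j\cdot\sigma_i .$$
Balanced base-$R$ expansions are unique, so the pre-activation determines $\gamma_{t-1}$. This digit is at least $3n/4$ if $j\in S$, and at most $n/4$ otherwise. There are at most $R^{2t-1}$ values, and $R\le M^C$. Hence $\log(p+1)\le C(k^2/d)\log^2M$.

## 5 Conclusion

On noiseless binary features with distinct sums, a rational activation of unrestricted degree removes all reconstruction error. The benefit arrives very slowly with the degree. For worst-case recovery of $M\ge k^2$ features with one latent each, degree $p$ reduces the dimension below $k^2$ by a factor of at most $O(\log^2(p+1))$. For $d\le M\le k\sqrt d$, the optimal degree is exponential in the expansion factor.

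**Limitations.** For designed dictionaries with $M\gg k\sqrt d$, the bounds of Theorem 2 do not match, and we leave the gap open. The lower bounds do not cover typical inputs, several latents per feature, or TopK, which is not elementwise. Corollary 4 fixes the decoder. The constructions rely on binary amplitudes and high-precision arithmetic. We ran no experiments, and our constants are too large to give numerical conclusions at the sizes tested by Yin et al.

## A Theoretical Derivation

### A.1 The Lower Bound for Arbitrary Dictionaries

A finite set of *cut points* partitions $\mathbb R$ into *cells*: the cut points themselves and the open intervals that remain. Write $|I|$ for the length of a cell $I$. Write $\operatorname{dist}$ for Hamming distance.

**Theorem A.1.** *Let $s\ge1$ and $\ell=\log(s+1)$, and let $m$ be an integer with $1\le m\le d$. Suppose that*
$$M\ge1002\,d\ell,\qquad k\ge12000\,\ell\sqrt{dm}.$$
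*Let $v_j,w_j\in\mathbb R^d$ be arbitrary, and let each $h_j$ have at most $s$ breakpoints. Then some $S$ with $|S|\le k$ has at least $m/1024$ misread features. In particular, it has at least one.*

The first lemma assigns to each distribution a scale at which it is both mostly resolved by few cells and too spread out to be trapped by the breakpoints.

**Lemma A.2 (Scale of a distribution).** *Let $\nu=96s^2$, and let $X$ be a real random variable with finitely many values. The law of $X$ determines a set of at most $\nu+1$ cut points and a number $g(X)\ge0$ with the following properties. Here $I(X)$ is the cell that contains $X$.*

1. $\mathbb P\big(|I(X)|>g(X)\big)\le1/8$.
2. *If $g(X)>0$ and $Z$ is a fixed union of at most $s^2$ closed intervals of length $4g(X)$, then $\mathbb P\big(I(X)\cap Z=\emptyset\big)\ge1/16$.*

*Proof.* Take as cut points the smallest value of $X$ and the quantiles
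$$\min\{u:\mathbb P(X\le u)\ge i/\nu\},\qquad i=1,\dots,\nu .$$
Every open cell has probability at most $1/\nu$, and the two unbounded cells have probability zero. Let $g=g(X)$ be the least nonnegative number that satisfies property 1.

Suppose $g>0$, and call a cell *long* if its length is at least $g$. By minimality of $g$, the long cells have total probability greater than $1/8$. A closed interval of length $4g$ meets at most six long cells. Long cells are open, so those that meet $Z$ have total probability at most $6s^2/\nu=1/16$. ∎

**Lemma A.3 (Moving to a prescribed label).** *Let $y,y'$ each be uniform on $\{0,1\}^{n}$, with any joint law. Let $T$ be a function on the cube with at most $K$ values. Then*
$$\mathbb E\operatorname{dist}\big(y,\{y'':T(y'')=T(y')\}\big)\le\sqrt{2n\log K}.$$

*Proof.* For a value $\tau$ of $T$, let $\mu_\tau>0$ be the measure of $T^{-1}(\tau)$, and let $f_\tau(y)=\operatorname{dist}(y,T^{-1}(\tau))$. Changing one coordinate changes $f_\tau$ by at most one. The bounded-differences inequality therefore gives
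$$\mathbb Ee^{\lambda(f_\tau-\mathbb Ef_\tau)}\le e^{\lambda^2n/8}\qquad(\lambda\in\mathbb R).$$
Let $\lambda>0$. Since $\mu_\tau\le\mathbb Ee^{-\lambda f_\tau}$, applying this inequality with $\lambda$ and with $-\lambda$ gives
$$\mu_\tau\,\mathbb Ee^{\lambda f_\tau}\le e^{\lambda^2n/4}.$$
Put $\tau'=T(y')$. Bounding one term by the sum over all labels yields
$$\mathbb E\big[\mu_{\tau'}e^{\lambda f_{\tau'}(y)}\big]\le Ke^{\lambda^2n/4}.$$
The quantity $\mathbb E\log(1/\mu_{\tau'})$ is the entropy of $T(y')$, so it is at most $\log K$. By Jensen's inequality,
$$\lambda\,\mathbb Ef_{\tau'}(y)\le2\log K+\lambda^2n/4 .$$
Dividing by $\lambda$ and optimizing proves the claim. ∎

*Proof of Theorem A.1.* Put $t=\lceil1000\ell\rceil$ and $n=dt$. Then $694\le t\le1002\ell$, so $n\le M$. We use only the first $n$ features. Set $r=\sqrt{20nm\ell}$ and $\nu=96s^2$. We will need the bounds
$$32\log(22\nu t)\le t,\qquad 8\nu+10\le(s+1)^{10},\qquad 80r\le k.\tag{2}$$
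The first is the sum of $32\log2112\le0.36t$, $64\log s\le0.07t$ and $32\log t\le0.31t$. The second follows from $(s+1)^{10}\ge1024s^2$. The third follows from $80\sqrt{20040}<12000$.

For $F\subseteq[n]$ define
$$X_{j,F}(y)=\sum_{i\in F}(w_j\cdot v_i)\,y_i ,$$
where the $y_i$ are independent fair bits. Lemma A.2 assigns cut points and a scale to each $X_{j,F}$.

**Step 1: two pools.** Place each element of $[n]$ independently in $A$ or $B$, with equal probabilities. Conditional on $j\in A$, the pair $(A\setminus\{j\},B)$ is exchangeable. So each $j$ belongs to
$$J=\big\{j\in A:\ g(X_{j,A\setminus\{j\}})\le g(X_{j,B})\big\}$$
with probability at least $1/4$. Fix a partition with $|J|\ge n/4$. For $j\in J$ write $g_j=g(X_{j,B})$.

**Step 2: a dense collision.** Let $y$ be uniform on $\{0,1\}^A$, and put $x(y)=\sum_{i\in A}y_iv_i$. For $j\in J$, take the cut points of $X_{j,A\setminus\{j\}}$ together with their translates by $w_j\cdot v_j$. This gives at most $2\nu+2$ cut points and at most $4\nu+5$ cells. Let $V_j(y)$ be the cell that contains
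$$w_j\cdot x(y)=X_{j,A\setminus\{j\}}(y)+(w_j\cdot v_j)\,y_j .$$
This cell lies inside a translate of $I(X_{j,A\setminus\{j\}}(y))$. By Lemma A.2(1) and the definition of $J$,
$$\mathbb P\big(|V_j(y)|>g_j\big)\le1/8.\tag{3}$$

The tuple $V(y)=(V_j(y))_{j\in J}$ is determined by the signs of at most $L=n(2\nu+2)$ affine functions of $x(y)\in\mathbb R^d$. Such functions have at most
$$\sum_{i\le d}2^i\binom Li\le(2eL/d)^d$$
sign patterns in $\{-,0,+\}^L$. This is the standard face count for a hyperplane arrangement: each new hyperplane adds at most twice the number of faces of the arrangement induced on it. By (2), the entropy of $V=V(y)$ satisfies
$$H(V)\le d\log(22\nu t)\le n/32 .$$

Let $y'$ be a conditionally independent copy of $y$ given $V$. Then $y'$ is uniform and $V(y')=V(y)$. Put $\pi_j=\mathbb P(y_j=1\mid V)$, and write $\mathrm I(\cdot\,;\cdot)$ for mutual information. Pinsker's inequality gives
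$$\mathbb P(y_j\ne y_j')=\tfrac12-2\,\mathbb E(\pi_j-\tfrac12)^2\ \ge\ \tfrac12-\mathrm I(y_j;V).$$
The bits $y_j$ are independent, so
$$\sum_{j\in J}\mathrm I(y_j;V)\le H(V)\le|J|/8 .$$
Together with (3), this shows that the event
$$y_j\ne y_j'\quad\text{and}\quad|V_j(y)|\le g_j\tag{4}$$
has probability at least $1/4$ on average over $j\in J$.

Since $m\le d\le|J|$, we can choose $E\subseteq J$ of size $m$ on which this average is still at least $1/4$. Let $G$ be the random set of $j\in E$ that satisfy (4). Then $\mathbb E|G|\ge m/4$ and $|G|\le m$. Hence $|G|\ge m/8$ with probability at least $1/8$.

**Step 3: a sparse collision.** Consider the label $T(y)=(V_j(y),y_j)_{j\in E}$. By (2), it has at most $(8\nu+10)^m\le e^{10m\ell}$ values. By Lemma A.3 and Markov's inequality, with probability at least $15/16$ there is a $y''$ with
$$T(y'')=T(y'),\qquad\operatorname{dist}(y,y'')\le16r .$$
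Fix an outcome for which this holds and $|G|\ge m/8$. Define
$$S=\{i:y_i=1,\ y_i''=0\},\qquad S'=\{i:y_i=0,\ y_i''=1\}.$$
Both are subsets of $A$ of size at most $16r$.

Let $j\in G$. Then $y_j''=y_j'\ne y_j$, so $j$ lies in exactly one of $S$ and $S'$. Also $V_j(y'')=V_j(y')=V_j(y)$, and this cell has length at most $g_j$. Since $x_S-x_{S'}=x(y)-x(y'')$,
$$|w_j\cdot(x_S-x_{S'})|\le g_j\qquad(j\in G).\tag{5}$$

**Step 4: a sparse shift.** Let $\Gamma_j$ be the set of breakpoints of $h_j$, and put
$$Z_j=(\Gamma_j-\Gamma_j)+[-2g_j,2g_j].$$
Let $u,u'$ be independent and uniform on $\{0,1\}^B$. Call $j\in G$ *clear* if $g_j=0$, or if the cell $I(X_{j,B}(u'))$ is disjoint from $X_{j,B}(u)+Z_j$.

Apply Lemma A.2(2) conditionally on $u$. It shows that each $j\in G$ is clear with probability at least $1/16$. Hence at least $|G|/32$ indices are clear with probability at least $1/32$.

Now apply Lemma A.3 to the label $\big(I(X_{j,B}(\cdot))\big)_{j\in G}$, which has at most $(2\nu+3)^m\le e^{10m\ell}$ values. With probability at least $63/64$, some $u''$ within distance $64r$ of $u$ has the same label as $u'$. Fix an outcome for which both events hold, and define
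$$U=\{i:u_i=1,\ u_i''=0\},\qquad U'=\{i:u_i=0,\ u_i''=1\}.$$
Both are subsets of $B$ of size at most $64r$. There are at least $m/256$ clear indices. Every clear $j$ with $g_j>0$ satisfies
$$w_j\cdot(x_{U'}-x_U)=X_{j,B}(u'')-X_{j,B}(u)\notin Z_j.\tag{6}$$

**Step 5: four inputs.** The sets
$$S\cup U,\qquad S'\cup U,\qquad S\cup U',\qquad S'\cup U'$$
are disjoint unions, and each has size at most $80r\le k$. Suppose that a clear feature $j$ is read correctly on all four.

Exactly one of the first two sets contains $j$. So $h_j$ takes different values at $w_j\cdot(x_S+x_U)$ and $w_j\cdot(x_{S'}+x_U)$. By (5), we have $g_j>0$, and some $\beta\in\Gamma_j$ lies within $g_j$ of $w_j\cdot(x_S+x_U)$. In the same way, some $\beta'\in\Gamma_j$ lies within $g_j$ of $w_j\cdot(x_S+x_{U'})$. Subtracting gives $w_j\cdot(x_{U'}-x_U)\in Z_j$, which contradicts (6).

Thus every clear feature is misread on at least one of the four inputs. One of these inputs has at least $m/1024$ misread features. ∎

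*Proof of Theorem 1.* Take $C=12000$ and $m=\lfloor k^2/(C^2d\ell^2)\rfloor$. The hypotheses give $1\le m\le d$ and $m\ge k^2/(2C^2d\ell^2)$. Apply Theorem A.1. ∎

*Proof of Theorem 2.* Suppose an RSAE of degree $p$ recovers $(D,k)$. Then one of the hypotheses of Theorem A.1 must fail for $m=1$ and $s=2p+1$. So $\ell>M/(1002d)$ or $\ell>k/(12000\sqrt d)$. By (1), this proves the lower bound. The upper bounds are Constructions 1–3. ∎

### A.2 Gaussian Dictionaries

Rescaling $D$ does not change $p^*(D,k)$, so in this section $v_i\sim N(0,I_d)$. We use three known facts.

- **Operator norm** (Vershynin, 2018). If $d\le M$, then $\|D\|_{\rm op}\le3\sqrt M$ with probability at least $1-2e^{-cM}$.
- **Uniform convergence** (the Vapnik–Chervonenkis theorem). Slabs in $\mathbb R^d$ have VC dimension $O(d)$. So for $n\ge Cd$ independent samples, with probability at least $1-e^{-cn}$, the empirical measure of every slab is within $0.02$ of its probability.
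- **Random subset sums** (Lueker, 1998). Take $n\ge C$ independent uniform variables on $[-1,1]$. With probability at least $1-e^{-cn}$, every point of $[-\frac12,\frac12]$ is within $e^{-cn}$ of a subset sum.

**Lemma A.4 (Gaussian subset sums).** *There are constants $a\in(0,1)$ and $L_0$ such that the following holds for $L\ge L_0$ independent standard normal variables. With probability at least $1-e^{-aL}$, every point of $[-\frac12,\frac12]$ is within $e^{-aL}$ of one of their subset sums.*

*Proof.* The normal density exceeds $0.24$ on $[-1,1]$. It is therefore a mixture in which the uniform law on $[-1,1]$ has weight $0.48$. By Hoeffding's inequality, at least $L/4$ of the variables come from this component, except with probability $e^{-L/10}$. Condition on the component labels and apply Lueker's theorem. ∎

**Lemma A.5 (Simultaneous approximation).** *Let $2\le d\le M$ and $\delta=1/(8kM)$. With probability at least $1-C/M^2$, there are vectors $w_1,\dots,w_M$ with $\log\|w_j\|_2\le C(M/d)\log M$ such that, for all $i$ and $j$, the number $w_j\cdot v_i$ is within $\delta$ of $\mathbb Z+\frac12\mathbf 1\{i=j\}$.*

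*Proof.* Put $q=(2\delta)^M$ and $N=\lceil(M^3/q)^{1/(d-1)}\rceil$. Consider the candidates
$$\mathcal W=\big\{M\cdot(1,u):u\in\{1,\dots,N\}^{d-1}\big\}.$$
They all satisfy the norm bound.

Let $w\ne w'$ be in $\mathcal W$, and let $v\sim N(0,I_d)$. The law of $(w\cdot v,w'\cdot v)$ modulo $1$ has Fourier coefficients
$$\exp\big(-2\pi^2\|\alpha w+\beta w'\|_2^2\big),\qquad(\alpha,\beta)\in\mathbb Z^2 .$$
The vectors $w,w'$ are linearly independent, so $(\alpha,\beta)\mapsto\alpha w+\beta w'$ is an injection into $M\mathbb Z^d$. The nonconstant coefficients therefore sum to at most
$$\Big(\sum_{n\in\mathbb Z}e^{-2\pi^2M^2n^2}\Big)^d-1\le\eta:=M^{-4}.$$
So the joint density on the torus, and both marginal densities, lie in $[1-\eta,1+\eta]$.

Fix $j$. Let $Y$ count the $w\in\mathcal W$ that satisfy all $M$ required conditions. The columns are independent, so one candidate succeeds with probability at least $(1-\eta)^Mq$. Two distinct candidates both succeed with probability at most $(1+\eta)^Mq^2$. Hence $\mathbb EY\ge M^3/2$, and Chebyshev's inequality gives
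$$\mathbb P(Y=0)\le\frac1{\mathbb EY}+\frac{(1+\eta)^M}{(1-\eta)^{2M}}-1\le\frac C{M^3}.$$
A union bound over $j$ finishes the proof. ∎

*Proof of Theorem 3.* Both bounds use the event $\|D\|_{\rm op}\le3\sqrt M$.

**Lower bound.** Split $[M]$ into fixed sets $F_1,F_2,F_3$, each of size at least $M/4$. With $a$ from Lemma A.4, put
$$L=\Big\lfloor\frac a{128}\min\{M/d,k\}\Big\rfloor,\qquad\varepsilon=e^{-aL}.$$
By taking the constant in the theorem large, we may assume that $L$ exceeds any given absolute constant.

*Dense subset sums in every direction.* Choose $b\ge M/(8L)$ disjoint blocks of size $L$ in $F_3$. Call a block *good* for a unit vector $w$ if every point of $[-\frac12,\frac12]$ is within $\varepsilon$ of $w\cdot x_T$ for some subset $T$ of the block. For fixed $w$, the blocks are independent. By Lemma A.4, the probability that at least half of them fail to be good is at most
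$$2^be^{-aLb/2}\le e^{-aLb/4}\le e^{-aM/32}.$$

Take a $\rho$-net of the unit sphere with $\rho=\varepsilon/(12L)$, of size at most
$$(3/\rho)^d\le e^{2Ld}\le e^{aM/64}.$$
Except with probability $e^{-aM/64}$, every point of the net has at least $M/(16L)$ good blocks.

Let $w$ be any unit vector, and let $w_0$ be a net point within distance $\rho$ of it. Then
$$\sum_i\big((w-w_0)\cdot v_i\big)^2\le9M\rho^2 .$$
Some block that is good for $w_0$ contributes at most $144L\rho^2$ to this sum. By Cauchy–Schwarz, replacing $w_0$ by $w$ moves each of its subset sums by at most $12L\rho=\varepsilon$. So for every unit $w$ there is a block whose sums $w\cdot x_T$ come within $2\varepsilon$ of every point of $[-\frac12,\frac12]$.

*Imitating one feature.* Since $\|D\|_F^2\le9Md$, some $j\in F_1$ has $\|v_j\|_2\le6\sqrt d$. For unit $w$, the slab $\{v:\frac18\le w\cdot v\le\frac14\}$ has Gaussian measure greater than $0.04$. By uniform convergence, except with probability $e^{-cM}$, every such slab contains at least $M/200\ge48\sqrt d$ columns indexed by $F_2$.

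Use the slab of $w$ if $w\cdot v_j\ge0$, and the slab of $-w$ otherwise. Adding its columns one at a time gives a set $U\subseteq F_2$ with
$$|U|\le48\sqrt d,\qquad|w\cdot x_U-w\cdot v_j|\le\tfrac14 .$$

*Counting breakpoints.* Suppose that feature $j$ is never misread. Then $w_j\ne0$. Rescaling the argument of $h_j$, we may assume that $w=w_j$ is a unit vector. Let $T$ range over the subsets of the block found above. The sets $T\cup\{j\}$ and $T\cup U$ have size at most $L+48\sqrt d\le k$. Therefore
$$h_j(w\cdot v_j+w\cdot x_T)=1,\qquad h_j(w\cdot x_U+w\cdot x_T)=0 .$$
The intervals $w\cdot v_j+[-\frac12,\frac12]$ and $w\cdot x_U+[-\frac12,\frac12]$ share an interval of length at least $3/4$. Within $2\varepsilon$ of every point of this interval, $h_j$ takes both values and so has a breakpoint. Points spaced $5\varepsilon$ apart give distinct breakpoints. Hence
$$2p+1\ge\tfrac3{20}e^{aL},$$
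which proves the lower bound.

**Upper bound.** The inputs are almost surely distinct, so Construction 1 gives $\log(p+1)\le Ck\log M$.

For the other term, take the weights of Lemma A.5 and zero biases. The pre-activation $u=w_j\cdot x_S$ is within $k\delta=1/(8M)$ of $\mathbb Z+\frac12$ if $j\in S$, and of $\mathbb Z$ otherwise. So $-\cos(2\pi u)$ is within $1/(2M)$ of $1$ in the first case, and of $-1$ in the second.

All pre-activations lie in $[-\Lambda,\Lambda]$, where
$$\Lambda=M+3M\max_j\|w_j\|_2,\qquad\log\Lambda\le C(M/d)\log M .$$
Let $P$ be the Taylor polynomial of $-\cos(2\pi u)$ of order $p=\lceil35\Lambda\rceil$. Its error on this interval is at most
$$\Big(\frac{2\pi e\Lambda}{p+1}\Big)^{p+1}\le2^{-p}\le\frac1{2M}.$$
Thus $[P(u)]_+$ vanishes when $j\notin S$, and it is within $1/M$ of $1$ when $j\in S$. Its degree satisfies $\log(p+1)\le C(M/d)\log M$.

The exceptional events in the two bounds have total probability $O(M^{-2})$. This is at most $1/M$ once the constant in the theorem is large. ∎

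### A.3 Reconstruction Error

*Proof of Corollary 4.* For part 1, use the cutoffs $\theta_j=1/2$. Each misread feature has $|z_j-\mathbf 1\{j\in S\}|\ge1/2$. The vector $z-\mathbf 1_S$ has at most $3k$ nonzero entries, so
$$\|x_S-Dz\|_2^2\ge\tfrac12\|z-\mathbf 1_S\|_2^2\ge\tfrac18\,\#\{\text{features misread on }S\}.$$
Theorem 1 and (1) give the claim.

For part 2, write $D^{\mathsf T}x_S=\mathbf 1_S+\xi$. For every $F\supseteq S$ with $|F|\le3k$, the restricted isometry property gives $\|D_F^{\mathsf T}D_F-I\|_{\rm op}\le\delta$. Hence
$$\|\xi_F\|_2^2\le\delta^2k\le k/4 .$$
An active latent outside $S$ has $\xi_j>1/2$, so there are fewer than $k$ of them. The code therefore has at most $2k$ active latents.

Let $F$ be the union of $S$ and the active set. An active latent has coefficient error $|\xi_j|$. An inactive latent in $S$ has $\xi_j\le-1/2$, so its error is $1\le2|\xi_j|$. All other latents have zero error. Therefore
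$$\|x_S-Dz\|_2^2\le\tfrac32\|z-\mathbf 1_S\|_2^2\le6\|\xi_F\|_2^2\le6\delta^2k .$$
∎
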